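# When Recycled GMRES Corrects Its Recycle Space: A Sharp Threshold for Positive Definite Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recycled GMRES (GCRO-DR) starts each linear system with a $k$-dimensional space inherited from the previous one, and updates this space with harmonic Ritz vectors after every $p$ Krylov steps. We analyse this process for symmetric positive definite matrices in exact arithmetic. Suppose that, for some $q\le k$, the $q$th harmonic Ritz value of the inherited space lies below the $(q+1)$th eigenvalue. We prove that, for every right-hand side and every $p\ge1$, the method then converges at the Chebyshev rate that exact removal of the $q$ smallest eigenvalues would guarantee. Let $\kappa$ be the condition number of the remaining spectrum. For short cycles, $p\le\sqrt\kappa/2$, and a fixed relative margin in the hypothesis, the small eigenvalues cause only a logarithmic delay. In this regime the rate, the threshold and the order of the delay are all sharp. We deduce a cost bound for slowly varying Hessian systems in bilevel optimisation, valid while the hypothesis persists.

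**Contents.** 1 Introduction · 2 Problem Formulation · 3 Self-Correction of the Recycle Space · 4 Sharpness and Sequences of Systems · 5 Conclusions and Future Work

## 1 Introduction

Bilevel optimisation learns the parameters of a variational image reconstruction model from training data. Each upper level gradient requires the solution of a linear system whose matrix is the lower level Hessian. Consecutive Hessians are similar, so it is natural to carry information from one solve to the next. Power and Pawley (2021) did this with recycled GMRES (Parks et al. 2006), using three harmonic Ritz vectors and seventeen new Krylov vectors. Ehrhardt, Gazzola, and Scott (2024) later developed recycling strategies tailored to the bilevel setting.

Power and Pawley left three questions open. Is there an *a priori* error bound for recycled GMRES? How should memory be divided between recycled and new vectors? And when have inherited vectors become too inaccurate to be useful?

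These questions meet a gap in the theory of recycling, which is surveyed by Soodhalter, de Sturler, and Kilmer (2020). Existing residual bounds treat the recycle space as fixed and measure its distance from an invariant subspace (Morgan 1995; Saad 1997; Parks et al. 2006). The accuracy that a fixed space needs becomes more stringent as the matrix becomes more ill-conditioned (Kahl and Rittich 2017). Such bounds do not describe the updates that the algorithm makes at each restart.

For a single system started without recycled vectors, the method is GMRES-DR (Morgan 2002), and every search space is a Krylov subspace. The closely related restarted Lanczos method has a global convergence theory (Sorensen 1992; Aishima 2015). An inherited space destroys the Krylov structure. The search space then need not contain the residual of any approximate eigenvector, and it is not clear that the updates achieve anything.

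This paper shows that they do, under a weak condition. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of a symmetric positive definite matrix, and let $\theta_1\le\dots\le\theta_k$ be its harmonic Ritz values on the inherited space. Assume exact arithmetic and

$$\theta_q\le(1-g)\lambda_{q+1}\qquad\text{for some } 1\le q\le k \text{ and } 0<g<1. \tag{1}$$

Put $\kappa=\lambda_n/\lambda_{q+1}$, and let $\rho$ be the Chebyshev factor for $p$ steps on $[\lambda_{q+1},\lambda_n]$. For $p\le\sqrt\kappa/2$, our main result (Theorem 3.5) bounds the residual after $j$ cycles by

$$\|r_j\|\le\rho^{\,j-d}\|r_0\|,\qquad d=O\Big(\frac{\kappa}{g^5p^2}\Big(1+\sum_{i=1}^k\log\frac{\theta_i}{\lambda_i}\Big)\Big).$$

For larger $p$ the same rate holds with another explicit prefactor. Condition (1) admits spaces that, if held fixed, would not even double the smallest eigenvalue. For short cycles it cannot be relaxed to $\theta_q\le\lambda_{q+1}$, because at equality the method can keep the wrong vectors forever. To our knowledge, this is the first proof that recycled GMRES attains the exactly deflated rate from an inaccurate inherited space at every restart length.

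Section 2 describes the algorithm and a total variation example. Section 3 proves the main result. Section 4 establishes its sharpness and applies it to sequences of systems. Section 5 discusses what remains open.

## 2 Problem Formulation

### 2.1 The Hessian system

The upper level gradient has the form $\Phi A^{-1}b$. Here $A$ is the lower level Hessian, $\Phi$ is a mixed second derivative up to sign, and $b$ is the gradient of the loss with respect to the reconstruction. Replacing $A^{-1}b$ by a vector with residual $r$ changes the gradient by at most $\|\Phi\|\|r\|/\lambda_1$. We therefore study residuals of $Ax=b$.

Throughout, $A\in\mathbb R^{n\times n}$ is symmetric positive definite, with eigenvalues $\lambda_1\le\dots\le\lambda_n$ and orthonormal eigenvectors $v_1,\dots,v_n$. Arithmetic is exact. We write $\|\cdot\|$ for the 2-norm, $\|y\|_M^2=y^\top My$, and $A-x$ for $A-xI$ when $x$ is a scalar.

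### 2.2 Recycled GMRES

**Definition 2.1** (Harmonic Ritz pairs). Let the columns of $W$ be a basis of a subspace $\mathcal W$. If $W^\top A^2Ww=\theta\,W^\top AWw$ with $w\ne0$, then $\theta$ is a harmonic Ritz value of $A$ on $\mathcal W$, and $Ww$ is a corresponding harmonic Ritz vector.

Fix $1\le k<n$ and a search space dimension $m>k$, and put $p=m-k$. Write $\mathcal K_p(M,r)=\operatorname{span}(r,Mr,\dots,M^{p-1}r)$.

**Algorithm 1: Recycled GMRES, or GCRO-DR (Parks et al. 2006)**

*Input:* $A$, $b$, an initial guess $x_{\rm in}$, and a $k$-dimensional space $\mathcal U_0$.

1. Minimise the residual norm over $x_{\rm in}+\mathcal U_0$, obtaining $x_0$ and $r_0$.
2. For $j=0,1,\dots$, while $r_j\ne0$:
   - Let $Q_j$ be the orthogonal projector onto $A\mathcal U_j$, and set $\mathcal W_j=\mathcal U_j+\mathcal K_p((I-Q_j)A,r_j)$.
   - Minimise the residual norm over $x_j+\mathcal W_j$, obtaining $x_{j+1}$ and $r_{j+1}$.
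   - Let $\mathcal U_{j+1}$ be spanned by $k$ independent harmonic Ritz vectors for the $k$ smallest harmonic Ritz values on $\mathcal W_j$. Ties are broken arbitrarily.

Each cycle takes $p$ products with $A$. As in Parks et al. (2006), $A\mathcal U_0$ is computed with the current matrix, which takes $k$ further products.

Let $\theta_{1,j}\le\dots\le\theta_{k,j}$ be the harmonic Ritz values on $\mathcal U_j$. By the min-max principle, $\lambda_i\le\theta_{i,j+1}\le\theta_{i,j}$. Thus (1), if true for $\mathcal U_0$, remains true throughout the solve.

**Definition 2.2** (Defect). The defect of $\mathcal U_j$ is $\Gamma_j=\sum_{i=1}^k\log(\theta_{i,j}/\lambda_i)$.

The defect is nonincreasing in $j$ and lies in $[0,k\log(\lambda_n/\lambda_1)]$.

Given $q$, let $\kappa>1$ be any number with $\kappa\ge\lambda_n/\lambda_{q+1}$. With $C_p$ the Chebyshev polynomial of the first kind, define

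$$\rho=C_p\Big(\frac{\kappa+1}{\kappa-1}\Big)^{-1}=\frac1{\cosh(p\varphi)},\qquad \varphi=2\operatorname{artanh}(\kappa^{-1/2}). \tag{2}$$

This is the factor per cycle that is guaranteed when $v_1,\dots,v_q$ are recycled exactly. If $p\le\sqrt\kappa/2$, then $\kappa\ge4$ and $2\le\varphi\sqrt\kappa\le2\log3$. Using $1+x^2\le\cosh^2x\le e^{x^2}$, we obtain

$$\rho\ge\frac35,\qquad \frac{2p^2}{\kappa}\le\log\rho^{-2}\le\frac{5p^2}{\kappa}\qquad\text{for }p\le\sqrt\kappa/2. \tag{3}$$

To see how weak (1) is, take $k=q=1$, $\lambda_1\ll\lambda_2$ and $\mathcal U_0=\operatorname{span}(\lambda_1^{-1/2}v_1+\lambda_2^{-1/2}v_2)$. Then $\theta_{1,0}=(\lambda_1+\lambda_2)/2$, so (1) holds with $g$ close to $1/2$. Yet $(I-Q_0)A$ has the eigenvalue $2\lambda_1\lambda_2/(\lambda_1+\lambda_2)<2\lambda_1$. A condition number bound for this fixed space therefore predicts almost no benefit.

### 2.3 A Case Study: The total variation Hessian

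For the one-dimensional model of Power and Pawley (2021), the Hessian at a reconstruction $u$ is

$$A=B^\top B+\eta I+\alpha\nabla^\top\operatorname{diag}(w_i)\nabla,\qquad w_i=\frac2\gamma\max\Big\{1-\frac{|[\nabla u]_i|}{\gamma},0\Big\}.$$

Here $B$ is the forward operator, $\nabla$ is the forward difference matrix, $\alpha,\eta>0$ are weights and $\gamma>0$ is the smoothing parameter.

Suppose that $q-1<n-1$ differences have magnitude at least $\gamma$, and all others have magnitude at most $\gamma/2$. The large differences divide the signal into $q$ pieces, of at most $n_0$ points each. The last term of $A$ is then a weighted Laplacian of $q$ disjoint paths. The nonzero eigenvalues of an unweighted path Laplacian on at most $n_0$ points lie in $[4/n_0^2,4]$. Hence

$$\lambda_q\le\|B\|^2+\eta,\qquad \lambda_{q+1}\ge\frac{4\alpha}{\gamma n_0^2},\qquad \lambda_n\le\|B\|^2+\eta+\frac{8\alpha}\gamma .$$

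If this structure persists as $\gamma\to0$, the condition number grows like $1/\gamma$, while $\lambda_n/\lambda_{q+1}\le2n_0^2+O(\gamma)$. The lower bound on $\lambda_{q+1}$ also gives a computable sufficient test for (1).

## 3 Self-Correction of the Recycle Space

### 3.1 Introduction

We do not show that $\mathcal U_j$ approaches an invariant subspace. Instead we follow the fraction of the squared residual norm that lies along $v_1,\dots,v_q$.

A cycle can fall short of the Chebyshev rate only if this fraction is significant or the defect decreases (Lemma 3.3). While the fraction is significant and the defect is nearly constant, a certain ratio of quadratic forms grows geometrically (Lemma 3.4). Condition (1) bounds that ratio through an inertia argument (Lemma 3.2). The total shortfall is therefore finite.

Log-determinant potentials such as $\Gamma_j$ are familiar from quasi-Newton methods (Byrd and Nocedal 1989), including for slowly changing Hessians (Vladu 2023). Identity (5) below is the standard collinearity of shifted Galerkin residuals (Simoncini 2003).

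### 3.2 The structure of one cycle

Fix a cycle $j$ with $r_{j+1}\ne0$. Primes denote quantities at step $j+1$. Put

$$s=A^{1/2}r_j,\qquad \mathcal Z=A^{1/2}\mathcal U_j.$$

Then $s\perp\mathcal Z$, and the harmonic Ritz values on $\mathcal U_j$ are the ordinary Ritz values of $A$ on $\mathcal Z$. Let $P$ be the $A$-orthogonal projector onto $\mathcal Z$, and set

$$S=A(I-P)=A^{1/2}(I-Q_j)A^{1/2}.$$

The matrix $S$ is symmetric, has kernel $\mathcal Z$ and satisfies $0\preceq S\preceq A$. Write $S^{-1}$ for its inverse on $\mathcal Z^\perp$. For $y\perp\mathcal Z$ we have $SA^{-1}y=y$, and

$$y^\top Ay=y^\top Sy+\|Py\|_A^2,\qquad y^\top S^{-1}y=y^\top A^{-1}y,\qquad v_i^\top(S-\lambda_i)y=-\lambda_iv_i^\top Py. \tag{4}$$

The search space becomes $\mathcal Z\oplus\mathcal K$, where $\mathcal K=\mathcal K_p(S,s)\subset\mathcal Z^\perp$. The vector $s'$ is the unique element of $s+A(\mathcal Z\oplus\mathcal K)$ orthogonal to $\mathcal Z\oplus\mathcal K$. Note that $S\mathcal K\subset A(\mathcal Z\oplus\mathcal K)$. If $\dim\mathcal K<p$, then $S\mathcal K=\mathcal K$ and $s'=0$. So $\dim\mathcal K=p$.

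Let $T$ be the compression of $S$ to $\mathcal K$, with eigenvalues $\tau_1\le\dots\le\tau_p$, and let $R(t)=\prod_l(1-t/\tau_l)$. For a polynomial $f$ of degree less than $p$, we have $f(S)s=f(T)s$. For degree $p$, the orthogonal projection of $f(S)s$ onto $\mathcal K$ is $f(T)s$. Since $R(T)=0$, it follows that $s'=R(S)s$. Dividing $R(t)-R(x)$ by $t-x$ gives, for $x<\tau_1$,

$$s'=R(x)\big(s-(S-x)(T-x)^{-1}s\big). \tag{5}$$

Define

$$E=\|r_j\|^2=s^\top A^{-1}s,\qquad a=s^\top T^{-1}s.$$

From (4), from (5) with $x=0$, and from minimality of the residual,

$$E-E'=\|s-s'\|_{A^{-1}}^2=a,\qquad E'\le s^\top f(S)^2S^{-1}s\quad\text{if }\deg f\le p,\ f(0)=1. \tag{6}$$

The next lemma shows that a small decrease in the defect forces weak coupling between the recycle space and the new directions. It does not use (1).

**Lemma 3.1.** *Let $\mathcal Y$ be a nonzero subspace of $\mathcal Z^\perp$, and let $T_{\mathcal Y}$ be the compression of $S$ to $\mathcal Y$. Let $\theta_1^+\le\theta_2^+\le\cdots$ be the Ritz values of $A$ on $\mathcal Z\oplus\mathcal Y$, and put $\Delta=\sum_{i\le k}\log(\theta_{i,j}/\theta_i^+)$. Then:*

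*(a) $T_{\mathcal Y}\succeq e^{-\Delta}\lambda_{k+1}I$.*

*(b) For any $y_1,\dots,y_n\in\mathcal Y$,*

$$\sum_i\lambda_i(v_i^\top Py_i)^2\le(e^\Delta-1)\max_iy_i^\top Sy_i.$$

*In particular, $\|Py\|_A^2\le(e^\Delta-1)y^\top Sy$ for $y\in\mathcal Y$.*

*(c) If $s\in\mathcal Y$, then $s^\top T_{\mathcal Y}^{-1}s\le2e^\Delta s^\top(A+\lambda_{k+1})^{-1}s$.*

*Proof.* Let $M$ be the compression of $A$ to $\mathcal Z\oplus\mathcal Y$, and let $M_{22}$ be its block on $\mathcal Y$. Then $T_{\mathcal Y}$ is the Schur complement of the block on $\mathcal Z$. Writing $\sigma_l=\theta^+_{k+l}$ and computing $\det M$ in two ways gives

$$\det T_{\mathcal Y}=e^{-\Delta}\prod_l\sigma_l.$$

By interlacing, the $l$th eigenvalue of $M_{22}$ is at most $\sigma_l$. The same holds for $T_{\mathcal Y}\preceq M_{22}$. The smallest eigenvalue of $T_{\mathcal Y}$ is therefore at least $e^{-\Delta}\sigma_1\ge e^{-\Delta}\lambda_{k+1}$, which proves (a).

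We also have $\det M_{22}\le e^\Delta\det T_{\mathcal Y}$. Take an $S$-orthonormal basis $(w_l)$ of $\mathcal Y$, and let $H$ be the Gram matrix of the vectors $Pw_l$ in the $A$-inner product. By (4),

$$1+\sum_l\|Pw_l\|_A^2\le\det(I+H)=\frac{\det M_{22}}{\det T_{\mathcal Y}}\le e^\Delta.$$

The Cauchy–Schwarz inequality gives $(v_i^\top Py_i)^2\le(y_i^\top Sy_i)\sum_l(v_i^\top Pw_l)^2$. Multiplying by $\lambda_i$ and summing proves (b).

By (4), (a) and (b), $y^\top(A+\lambda_{k+1})y\le2e^\Delta y^\top Sy$ on $\mathcal Y$. Part (c) follows from $s^\top T_{\mathcal Y}^{-1}s=\max_{0\ne y\in\mathcal Y}(s^\top y)^2/y^\top Sy$. □

From now on, $\Delta=\Gamma_j-\Gamma_{j+1}$, which corresponds to $\mathcal Y=\mathcal K$. Applying (c) to $\mathcal K$ and to $\mathcal Z^\perp$ gives

$$a\le2e^\Delta s^\top(A+\lambda_{k+1})^{-1}s,\qquad E\le2e^{\Gamma_j}s^\top(A+\lambda_{k+1})^{-1}s. \tag{7}$$

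The second inequality uses only $s\perp\mathcal Z$, so it holds at every step.

### 3.3 An inertia bound

For the rest of Section 3, assume that $\mathcal U_0$ satisfies (1), and scale $A$ so that $\lambda_{q+1}=1$. The first $q$ eigenvalues then lie in $(0,1-g]$, and the others in $[1,\kappa]$. Put $z=1-g/2$ and $s_i=v_i^\top s$. Define

$$D=s^\top(A-z)^{-1}s,\qquad N=s^\top(A+1)^{-1}s,\qquad \Lambda=\sum_{i\le q}\frac{s_i^2}{\lambda_i},\qquad \omega=\frac\Lambda E.$$

Thus $\omega$ is the fraction of $\|r_j\|^2$ along $v_1,\dots,v_q$. Although $A-z$ is indefinite, $D$ is positive.

**Lemma 3.2.** *At every step with $r_j\ne0$,*

$$s^\top|A-z|^{-1}s\le\frac4gD,\qquad \frac g4N\le D\le\frac4gN. \tag{8}$$

*Moreover, the ratio $X=\Lambda/D$ satisfies*

$$\frac{g^2}{8}\frac EN\le1+X\le\frac{20}{g^2}\frac EN,\qquad \frac X{1+X}\ge\frac{g\omega}5. \tag{9}$$

*Proof.* Fix $x\in(1-g,z)$. The matrix $A-x$ is invertible and has exactly $q$ negative eigenvalues. By (1), it is negative definite on a $q$-dimensional subspace of $\mathcal Z$. Since $s\perp\mathcal Z$, the vector $(A-x)^{-1}s$ is $(A-x)$-orthogonal to that subspace. It cannot be a further negative direction, so $s^\top(A-x)^{-1}s\ge0$.

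Write $D=D_+-D_-$, where $D_+=\sum_{i>q}s_i^2/(\lambda_i-z)$ and $D_-=\sum_{i\le q}s_i^2/(z-\lambda_i)$. Then

$$D_-\le\frac xz\sum_{i\le q}\frac{s_i^2}{x-\lambda_i}\le\frac xz\sum_{i>q}\frac{s_i^2}{\lambda_i-x}\le\frac xzD_+.$$

Letting $x\downarrow1-g$ and using $1-g\le z^2$ gives $D_-\le zD_+$. Hence

$$D\ge\frac g2D_+\ge\frac g4(D_++D_-).$$

Also $N\le D_++D_-$ and $D_+\le4N/g$, by comparing terms. This proves (8).

Since $D_+\ge E-\Lambda$ and $N\le E$, we have $gE/2\le D+\Lambda\le5E/g$. Together with (8), this gives (9). □

### 3.4 Estimating the progress in one cycle

Call a cycle *quiet* if $\Delta\le g^2/64$. In a quiet cycle, Lemma 3.1(a) gives $\tau_1\ge1-g/4$. Consequently, for all $l$ and all $i\le q$,

$$e^\Delta-1\le2\Delta,\qquad \frac{\tau_l}{\tau_l-z}\le\frac4g,\qquad \frac{\tau_l}{\tau_l-\lambda_i}\le\frac2g,\qquad R(\lambda_i)\ge R(z)>0. \tag{10}$$

**Lemma 3.3.** *Every cycle with $r_{j+1}\ne0$ satisfies*

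$$(1-\rho^2)N\le a\le2e^\Delta N \tag{11}$$

*and*

$$\frac{E'}E\le\rho^2+(1-\rho^2)\Big(2\omega+\frac{64\Delta}{g^2}\Big). \tag{12}$$

*Proof.* The upper bound in (11) follows from (7), because $\lambda_{k+1}\ge1$.

Let $F(t)=\rho\,C_p((\kappa+1-2t)/(\kappa-1))$. Then $F(0)=1$, and $|F|\le\rho$ on $[1,\kappa]$. On $[0,1]$ the function $F^2$ is convex, being a product of positive decreasing linear factors. It follows that

$$\frac{1-F(t)^2}t\ge\frac{1-\rho^2}{\max\{t,1\}}\ge\frac{1-\rho^2}{t+1},\qquad 0<t\le\kappa.$$

By (6) and $S\preceq A$, we obtain $a\ge(1-\rho^2)s^\top(S+1)^{-1}s\ge(1-\rho^2)N$.

Since $E'\le E$, it suffices to prove (12) for a quiet cycle. The identity relating Chebyshev polynomials of the first and second kinds gives

$$\rho^2-F(t)^2=(t-1)(1-t/\kappa)G(t)^2,$$

where $G$ is a scaled second-kind polynomial of degree $p-1$ on $[1,\kappa]$. In particular, $G(t)^2\le G(0)^2=1-\rho^2$ on $[0,\kappa]$. Put $y=G(S)s\in\mathcal K$ and

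$$h(t)=\frac{(t-1)(1-t/\kappa)}t=1+\frac1\kappa-\frac t\kappa-\frac1t.$$

By (4), $y^\top h(S)y\ge y^\top h(A)y$. Also $h\ge0$ on $[1,\kappa]$, and $h(t)\ge-1/t$ on $(0,1)$. Hence (6) gives

$$E'\le\rho^2E-y^\top h(S)y\le\rho^2E+\sum_{i\le q}\frac{(v_i^\top y)^2}{\lambda_i}. \tag{13}$$

For $i\le q$, polynomial division gives $y=G(\lambda_i)s+(S-\lambda_i)y_i$, where

$$y_i=(G(T)-G(\lambda_i))(T-\lambda_i)^{-1}s\in\mathcal K.$$

By (4), $v_i^\top y=G(\lambda_i)s_i-\lambda_iv_i^\top Py_i$. By (10), $y_i^\top Sy_i\le16(1-\rho^2)a/g^2$. Lemma 3.1(b) now bounds the sum in (13) by

$$2(1-\rho^2)\Lambda+\frac{64(1-\rho^2)\Delta a}{g^2}.$$

Using $a\le E$ proves (12). □

The decreases $\Delta$ sum to at most $\Gamma_0$. It remains to show that the fractions $\omega$ are also summable.

**Lemma 3.4.** *Every cycle with $r_{j+1}\ne0$ satisfies*

$$\log(1+X')-\log(1+X)\ge\frac{g^2(1-\rho^2)}{320}\,\omega-\frac{768}{g^3}\Delta. \tag{14}$$

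*Proof.* First suppose that the cycle is quiet, and put $\zeta=256\Delta/g^3$.

*Upper bound for $D'$.* Let $y=(T-z)^{-1}s$ and $u=Py$, and set

$$a_z=y^\top(S-z)y=s^\top(T-z)^{-1}s\ge a.$$

Equation (5) at $x=z$ reads

$$\frac{s'}{R(z)}+(A-z)y=s+Au.$$

Evaluate the quadratic form of $(A-z)^{-1}$ on both sides. Since $s'\perp y$,

$$\frac{D'}{R(z)^2}+y^\top(A-z)y=D+2s^\top(A-z)^{-1}Au+u^\top A^2(A-z)^{-1}u.$$

Every eigenvalue satisfies $\lambda_i/|\lambda_i-z|\le2/g$. By Lemma 3.1(b) and (10),

$$u^\top A^2|A-z|^{-1}u\le\frac2g\|u\|_A^2\le\frac{4\Delta}{g}y^\top Sy\le\frac{16\Delta}{g^2}a_z\le\frac{a_z}4.$$

By the Cauchy–Schwarz inequality and (8),

$$2|s^\top(A-z)^{-1}Au|\le2\Big(\frac{4D}g\cdot\frac{16\Delta a_z}{g^2}\Big)^{1/2}\le\frac{a_z}4+\zeta D.$$

Since $y^\top(A-z)y\ge a_z$, we conclude that

$$\frac{D'}{R(z)^2}\le(1+\zeta)D-\frac a2=(1+\zeta)(1-2\beta)D,\qquad \beta:=\frac a{4(1+\zeta)D}. \tag{15}$$

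Lemma 3.2 gives $D'>0$, so $0<\beta<1/2$.

*Lower bound for $\Lambda'$.* For $i\le q$, let $y_i=(T-\lambda_i)^{-1}s$. Equations (4) and (5) give

$$s_i'=R(\lambda_i)\big(s_i+\lambda_iv_i^\top Py_i\big).$$

By (10), $y_i^\top Sy_i\le4a/g^2$. Lemma 3.1(b) then yields $\sum_{i\le q}\lambda_i(v_i^\top Py_i)^2\le8\Delta a/g^2$. Using $R(\lambda_i)\ge R(z)$ and $(x_1+x_2)^2\ge(1-\beta/2)x_1^2-(2/\beta)x_2^2$, we obtain

$$\frac{\Lambda'}{R(z)^2}\ge\Big(1-\frac\beta2\Big)\Lambda-\frac{64\Delta}{g^2}(1+\zeta)D. \tag{16}$$

*The ratio.* By (15), $D'/R(z)^2\le(1+\zeta)(1-\beta)D$. Since $\Lambda'\ge0$, combining this with (16) gives

$$X'\ge\frac{(1-\beta/2)X}{(1+\zeta)(1-\beta)}-\frac{128\Delta}{g^2}\ge\frac{(1+\beta/2)X}{1+\zeta}-\zeta.$$

Thus $(1+\zeta)^2(1+X')\ge1+X+\beta X/2$. Taking logarithms, and using $\log(1+x)\ge x/2$ on $[0,1]$,

$$\log(1+X')-\log(1+X)\ge\frac\beta4\frac X{1+X}-2\zeta.$$

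By (8) and (11), $\beta\ge g(1-\rho^2)/(16(1+\zeta))$. By (9), the first term on the right is therefore at least

$$\frac{g^2(1-\rho^2)\omega}{320(1+\zeta)}\ge\frac{g^2(1-\rho^2)\omega}{320}-\zeta.$$

This proves (14) for a quiet cycle.

*Other cycles.* Now suppose that $\Delta>g^2/64$. By (6), $\sqrt{N'}\le\sqrt N+\sqrt a$, so (11) gives $N'\le6e^\Delta N$. Since $E=E'+a$ and $E'\ge N'$,

$$\frac EN\le6e^\Delta\frac{E'}{N'}+2e^\Delta\le8e^\Delta\frac{E'}{N'}.$$

By (9), $1+X\le1280g^{-4}e^\Delta(1+X')$. Finally,

$$\log(1280g^{-4})+\frac1{320}+\Delta\le\frac8g+\Delta\le\frac{513}{g^3}\Delta,$$

which proves (14) in this case too. □

### 3.5 The convergence bound

**Theorem 3.5.** *Let $A$ be symmetric positive definite, let $p\ge1$, and let $\mathcal U_0$ satisfy (1). Take $\kappa$ and $\rho$ as in (2), and put $c=5\times10^5$. Run Algorithm 1 with any right-hand side and any initial guess. For each $J$ with $r_J\ne0$, define*

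$$\Psi_J=1+\Gamma_0-\Gamma_J+\min\{\Gamma_J,\log(\lambda_{q+1}/\lambda_1)\}\le1+\Gamma_0.$$

*Then there are numbers $\varepsilon_j\ge0$ such that*

$$\frac{\|r_{j+1}\|^2}{\|r_j\|^2}\le\rho^2+(1-\rho^2)\varepsilon_j\quad(j<J),\qquad \sum_{j<J}\varepsilon_j\le\frac{c\,\Psi_J}{g^5(1-\rho^2)}. \tag{17}$$

*Consequently,*

$$\|r_J\|\le\exp\Big(\frac{c\,\Psi_J}{2g^5\rho^2}\Big)\rho^J\|r_0\|. \tag{18}$$

*If also $p\le\sqrt\kappa/2$, then*

$$\|r_J\|\le\rho^{\,J-d}\|r_0\|,\qquad d=\frac{2c\kappa}{g^5p^2}\Psi_J. \tag{19}$$

*Proof.* Attach the cycle index to $\omega$, $\Delta$, $X$, $E$ and $N$, and set $\varepsilon_j=2\omega_j+64\Delta_j/g^2$. The first inequality in (17) is (12).

By (7), $E_J/N_J\le2e^{\Gamma_J}$. Also $E_J/N_J\le1+1/\lambda_1\le2/\lambda_1$. Hence (9) gives

$$\log(1+X_J)\le\log(40/g^2)+\min\{\Gamma_J,\log(1/\lambda_1)\}.$$

Summing (14) over $j<J$, and using $X_0\ge0$ and $\log(40/g^2)\le4/g$, we obtain

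$$\frac{g^2(1-\rho^2)}{320}\sum_{j<J}\omega_j\le\log(1+X_J)+\frac{768}{g^3}(\Gamma_0-\Gamma_J)\le\frac{768}{g^3}\Psi_J.$$

Since $2\cdot320\cdot768+64\le c$, this proves (17). Multiplying the inequalities

$$\rho^2+(1-\rho^2)\varepsilon_j\le\rho^2\exp\big((1-\rho^2)\varepsilon_j/\rho^2\big)$$

gives (18). Inequality (19) follows from (18) and (3). □

Replacing $\Psi_J$ by $1+\Gamma_0$ makes these *a priori* bounds. If the method does not terminate, then $\varepsilon_j\to0$, so $\limsup_j\|r_{j+1}\|/\|r_j\|\le\rho$.

## 4 Sharpness and Sequences of Systems

### 4.1 Introduction

Section 4.2 shows that, for short cycles, the rate, the threshold and the order of the delay in Theorem 3.5 cannot be improved. Section 4.3 shows that long cycles need no condition on the inherited space. Section 4.4 returns to sequences of Hessian systems.

We continue to use the variables $s$ and $\mathcal Z$. Any pair with $s\perp\mathcal Z$ is a valid initial state, obtained by taking $b=A^{-1/2}s$, $\mathcal U_0=A^{-1/2}\mathcal Z$ and $x_{\rm in}=0$.

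### 4.2 Tightness of the convergence bound

**Theorem 4.1.** *Let $1\le p\le\sqrt\kappa/2$. Each of the following occurs for symmetric positive definite matrices with $\lambda_{k+1}=1$ and $\lambda_n=\kappa$.*

*(a) (Rate.) For every $k$, there is an initial state with $\theta_{k,0}<1$ and $\Gamma_0=0$ for which $\|r_j\|=\rho^j\|r_0\|$ for all $j$.*

*(b) (Threshold.) For every $k$ and every $\mu\in(0,1)$, there is an initial state with $\lambda_1=\mu$ and $\theta_{k,0}=1$ for which the recycle space never changes and*

$$\|r_j\|=\rho_\mu^j\|r_0\|,\qquad \rho_\mu=C_p\Big(\frac{\kappa+\mu}{\kappa-\mu}\Big)^{-1}.$$

*Here $\rho_\mu>\rho$, and $\rho_\mu\to1$ as $\mu\to0$. GMRES without recycling solves the same system in $p+1\le m$ steps.*

*(c) (Delay.) For $k=1$ and every $\Gamma>0$, there is a family of problems along which $\theta_{1,0}\to0$, $\Gamma_0\to\Gamma$ and, for each $j$,*

$$\frac{\|r_j\|^2}{\|r_0\|^2}\longrightarrow\frac{e^\Gamma\rho^{2j}}{1+(e^\Gamma-1)\rho^{2j}}. \tag{20}$$

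*This limit exceeds $1/2$ for all $j\le\Gamma\kappa/(5p^2)$.*

*Proof.* We use the classical extremal residual for the Chebyshev bound (Greenbaum 1979). For $0<\mu\le1$, let $F_\mu$ be the degree $p$ Chebyshev polynomial on $[\mu,\kappa]$, scaled so that $F_\mu(0)=1$. It takes the values $\pm\rho_\mu$ alternately at points $\mu=t_0<\dots<t_p=\kappa$. Put

$$A_\mu=\operatorname{diag}(t_0,\dots,t_p),\qquad \hat s_i=\prod_{l\ne i}|t_i-t_l|^{-1/2}.$$

A divided difference of order $p$ annihilates polynomials of lower degree, so

$$\sum_i\hat s_i^2F_\mu(t_i)f(t_i)=0\qquad\text{if }\deg f<p. \tag{21}$$

The roots of $F_\mu$, and hence $t_1,\dots,t_p$, exceed $\kappa\sin^2(\pi/(4p))\ge\kappa/(4p^2)\ge1$.

Now take $A=\operatorname{diag}(\Theta,A_\mu)$, where $\Theta$ is a $k\times k$ diagonal matrix with entries in $(0,1]$. Let $\mathcal Z$ be the first coordinate block, and let $s=(0,\hat s)$. By (21), $R=F_\mu$. The Ritz values on $\mathcal Z\oplus\mathcal K$ are the entries of $\Theta$ and the roots of $F_\mu$, so $\mathcal Z$ is retained. Each nonzero component of $s$ is multiplied by $\pm\rho_\mu$, so the argument repeats in every cycle.

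For (a), choose $\mu=1$ and all entries of $\Theta$ below $1$. For (b), choose one entry equal to $1$ and the others in $(\mu,1)$. The right-hand side involves only $p+1$ eigenvectors, which gives the claim about GMRES.

For (c), take $\mu=1$, and let $w_0$ be the multiple of $A_1^{-1}\hat s$ with $w_0^\top A_1w_0=1$. Put $\chi=1/(e^\Gamma-1)$. For small $\xi>0$, set

$$A=\operatorname{diag}(\chi\xi^2,A_1),\qquad u_0=(1,\xi w_0),\qquad \mathcal Z=\operatorname{span}(u_0),\qquad s=u_0-Au_0/\theta_{1,0}.$$

Suppose that at step $j$ we have $\mathcal Z=\operatorname{span}(u_j)$ and $s=u_j-Au_j/\theta_{1,j}$. The range of $S-A$ is $\operatorname{span}(Au_j)$, so $\mathcal Z\oplus\mathcal K=\mathcal K_{p+1}(A,u_j)$. If $u_j$ has no zero component, the Galerkin condition on this Krylov subspace gives

$$s'=(I-A/\theta_{1,j+1})\pi_j(A)u_j.$$

Here $\pi_j(0)=1$, and the roots of $\pi_j$ are the $p$ discarded Ritz values, which lie in $[1,\kappa]$. The retained Ritz vector is $u_{j+1}=\pi_j(A)u_j$. Thus the state keeps its form.

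We show by induction that, as $\xi\to0$,

$$u_j=\big(1+o(1),\ \xi(w_j+o(1))\big),\qquad w_j=F_1(A_1)^jw_0.$$

This form ensures that $u_j$ has no zero component for small $\xi$. The vector $(A-\theta_{1,j+1})\pi_j(A)u_j$ is orthogonal to $(A-\lambda_1)f(A)u_j$ whenever $\deg f<p$. Divide this relation by $\xi^2$, and note that $\theta_{1,j+1}\le\theta_{1,0}\to0$. Every limit point $\pi$ of $\pi_j$ then satisfies

$$w_j^\top A_1^2\pi(A_1)f(A_1)w_j=0.$$

The squared entries of $A_1w_j$ are proportional to $\hat s_i^2$. By (21) and uniqueness of orthogonal polynomials, $\pi=F_1$. This completes the induction.

It follows that $\theta_{1,j}/\xi^2\to\chi+\rho^{2j}$. Hence $\Gamma_0\to\Gamma$ and

$$\xi^2\|r_j\|^2=\xi^2\Big(u_j^\top A^{-1}u_j-\frac{u_j^\top u_j}{\theta_{1,j}}\Big)\longrightarrow\frac1\chi-\frac1{\chi+\rho^{2j}}.$$

This gives (20). The limit in (20) exceeds $1/2$ whenever $e^\Gamma\rho^{2j}\ge1$, and (3) gives the stated range of $j$. □

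### 4.3 Long cycles

**Proposition 4.2.** *For every symmetric positive definite $A$ and every inherited space,*

$$\|r_J\|\le\sqrt2\,e^{\Gamma_0}\Big(\frac{\sqrt{8\lambda_n/\lambda_{k+1}}}{2p-1}\Big)^J\|r_0\|.$$

*The factor in parentheses is below $1/2$ if $p\ge4\sqrt{\lambda_n/\lambda_{k+1}}$.*

*Proof.* Assume $r_J\ne0$. Scale so that $\lambda_{k+1}=1$, and put $N=s^\top(A+1)^{-1}s$. We use the fourth-kind Chebyshev smoothing polynomial (see Lottes 2023), defined by

$$f(\lambda_n\sin^2\phi)=\frac{\sin((2p-1)\phi)}{(2p-1)\sin\phi}.$$

It has degree $p-1$ and satisfies $f(0)=1$ and $tf(t)^2\le\lambda_n/(2p-1)^2$ on $[0,\lambda_n]$. The vector $y=f(S)s=f(T)s$ therefore has $\|y\|^2\le a\lambda_n/(2p-1)^2$.

Since $y-s'\in S\mathcal K$ and $s'\perp\mathcal K$, we have $y-s'=ST^{-1}y$. By Lemma 3.1(a), $\|y-s'\|_{A^{-1}}^2=y^\top T^{-1}y\le e^\Delta\|y\|^2$. The triangle inequality and (7) give

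$$N'\le4e^\Delta\|y\|^2\le\frac{8\lambda_ne^{2\Delta}}{(2p-1)^2}N.$$

Multiply over the cycles, and use $N_0\le E_0$ and $E_J\le2e^{\Gamma_J}N_J$. □

With $\kappa=\lambda_n/\lambda_{k+1}$, an inherited space can thus make the asymptotic rate arbitrarily poor when $p\le\sqrt\kappa/2$, but not when $p\ge4\sqrt\kappa$.

### 4.4 Slowly varying systems

Consider symmetric positive definite matrices $A^{(1)},\dots,A^{(\nu)}$ with arbitrary right-hand sides. System $\ell$ is solved until $\|r_j\|\le\mathrm{tol}_\ell\|r_0\|$, where $0<\mathrm{tol}_\ell<1$. Its final recycle space is passed to the next system. Define the total drift by

$$V=\sum_{\ell<\nu}\delta_\ell,\qquad \delta_\ell=\log\max\big\{\|A^{(\ell+1)}(A^{(\ell)})^{-1}\|,\ \|A^{(\ell)}(A^{(\ell+1)})^{-1}\|\big\}.$$

**Corollary 4.3.** *Suppose that every matrix has $\lambda_n/\lambda_{q+1}\le\kappa$ and $\lambda_{q+1}/\lambda_1\le K$, and that $p\le\sqrt\kappa/2$. Suppose that (1) holds, with the same $q$ and $g$, at the start of every system. This is automatic if the first system starts with*

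$$\theta_q\le(1-g)e^{-4V}\lambda_{q+1}.$$

*Then the total number of cycles is at most*

$$\sum_{\ell=1}^\nu\frac{\log(1/\mathrm{tol}_\ell)}{\log(1/\rho)}+\frac{3c\kappa}{g^5p^2}\Big(\Gamma_0^{(1)}+4kV+\nu(1+\log K)\Big), \tag{22}$$

*where $\Gamma_0^{(1)}$ is the initial defect for the first system.*

*Proof.* Write $A$ and $\tilde A$ for consecutive matrices, and $\delta$ for their drift. Then $\|\tilde Au\|\le e^\delta\|Au\|$. The spectral radius of $A\tilde A^{-1}$ is at most $e^\delta$, so $\tilde A\succeq e^{-\delta}A$. The quotient $\|Au\|^2/u^\top Au$ therefore grows by a factor of at most $e^{3\delta}$, and each eigenvalue shrinks by a factor of at most $e^\delta$.

By the min-max principle, changing the matrix multiplies $\theta_q/\lambda_{q+1}$ by at most $e^{4\delta}$ and adds at most $4k\delta$ to the defect. Cycles increase neither quantity. This proves the sufficient condition for (1). It also shows that the decreases in the defect, over all solves, sum to at most $\Gamma_0^{(1)}+4kV$.

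If system $\ell$ takes $j_\ell\ge1$ cycles, apply (19) with $J=j_\ell-1$. The tolerance has not been reached at that step, so

$$j_\ell\le1+\frac{\log(1/\mathrm{tol}_\ell)}{\log(1/\rho)}+\frac{2c\kappa}{g^5p^2}\Psi_J.$$

Here $\Psi_J$ is at most $1+\log K$ plus the decrease in the defect during this solve. Summing over $\ell$ gives (22). □

Up to rounding, the first term of (22) is the Chebyshev bound for a solver that is given the exact eigenvectors of every Hessian. The initial defect, which can grow linearly with $k$, is paid for once rather than once per system.

The leading term also indicates how to divide the memory. When $q=k$ and $p^2\ll\lambda_n/\lambda_{k+1}$, the worst-case asymptotic number of products per factor $e$ of residual reduction is

$$\frac p{\log(1/\rho)}\sim\frac{\lambda_n}{2(m-k)\lambda_{k+1}}.$$

In this regime, and among those $k$ for which (1) holds with $q=k$, the leading cost is minimised by maximising $(m-k)\lambda_{k+1}$.

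## 5 Conclusions and Future Work

### 5.1 Conclusions

Section 3 showed that, for symmetric positive definite systems in exact arithmetic, recycled GMRES does not need accurate inherited eigenvectors. If $q$ harmonic Ritz values lie below $\lambda_{q+1}$, its own updates deliver the rate guaranteed by exact deflation of $q$ eigenvalues, at every restart length.

Section 4 showed that for short cycles this threshold is exact, the rate is attained, and a delay of order $\kappa\Gamma_0/p^2$ can occur. It also gave a cost bound for sequences of systems in which the condition persists. Together these results supply an *a priori* error bound, a test that certifies inherited vectors, and a leading-order rule for choosing $k$.

### 5.2 Future Work

The factor $cg^{-5}$ has not been optimised and is too large for predicting iteration counts in practice. We do not know the best dependence on $g$.

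The failure in Theorem 4.1(b) uses an exactly invariant recycle space. We have not determined whether almost every inherited space eventually attains the deflated rate. Nor have we identified conditions on the right-hand sides that preserve (1) under unlimited total drift. Finally, the inertia argument relies on symmetry, so nonsymmetric systems will need a different approach.
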